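# A Short Proof of the Convergence of Asynchronous Paracontractions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The iteration in $\mathbb C^k$

$$x_{i+r_i}=\alpha_{j_i}x_{i+r_i-1}+(1-\alpha_{j_i})P_{j_i}x_i$$

is considered, where $j_i\in\{1,\dots,n\}$, $0<\alpha_j<1$, and $i+r_i$ is the next time at which the index $j_i$ occurs. Elsner, Koltracht, and Neumann proved that it converges, and identified its limit, when $P_1,\dots,P_n$ are paracontracting in one smooth, strictly convex norm and every index recurs with bounded gaps. A short, self-contained proof is given of this theorem and of the theorem on matrix products which underlies it. The proof exhibits a weighted norm in which each single step is a paracontraction. It requires only that every index occur infinitely often.

## INTRODUCTION

This paper is concerned with the two main theorems of Elsner, Koltracht, and Neumann [3], which were developed to justify a parallel version of the algebraic reconstruction technique (ART). Following Nelson and Neumann [8], call a matrix $P$ *paracontracting* in a norm $\|\cdot\|$ if

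$$Px\ne x\iff\|Px\|<\|x\|.$$

The first theorem says that the iteration $x_i=P_{j_i}x_{i-1}$ converges whenever the factors come from finitely many matrices which are paracontracting in one norm. The second, the principal result of [3], concerns the asynchronous iteration displayed in the abstract.

The proof of the second theorem in [3] stacks the vectors held by the processors and measures the stack in a maximum norm. A single step need not be paracontracting in that norm. One therefore forms products of $2T$ steps, where $T$ bounds the gaps, follows the cases of equality through each product, and finally recovers the intermediate iterates. The limit is identified by means of dual paracontractions and results from [8].

We keep the stack, adjoin the shared vector to it, and change the norm. If the shared vector has weight $1$ and the vector of processor $j$ has weight $(1-\alpha_j)/\alpha_j$, then every single step is paracontracting for the weighted sum of squares. The second theorem thus follows from the first by one convexity inequality, and no bound on the gaps is needed. The first theorem is proved by choosing one ball which the iterates cannot leave, and the limit is identified by one supporting functional. The only outside facts used are the Bolzano–Weierstrass theorem and the existence of supporting functionals.

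The closest earlier argument known to us is that of Fullmer and Morse [5, Section IV-B]. For a different, distributed iteration with doubly stochastic averaging, they observe that each step is paracontracting in the Euclidean norm. For general stochastic averaging they return to a maximum norm and long products. The averaging steps in the present problem need not be doubly stochastic, but they share a positive left fixed vector, and this supplies our weights. Weighting by such a vector is a familiar device for Markov chains and consensus algorithms.

The two inequalities in our proof of Theorem 1 already occur in [3, Lemma 4] and in Lin [7, Lemma 7]; the ball replaces the successive subsequences extracted there. The argument of our Lemma 1 is also known; see [7], the work of Dye, Khamsi, and Reich [2] discussed there, and [3, Lemma 3]. Nonlinear extensions of [3] appear in [4, 9], whose full texts we have not consulted. Heaton and Censor [6] analyze a related inertial method with bounded delays by a different Lyapunov function.

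Section 1 recalls the ART algorithm. Section 2 contains the two theorems, followed by a supplement, not needed for their proofs, which removes strict convexity. Section 3 gives the application to consistent linear systems.

## 1. THE RECONSTRUCTION PROBLEM

Discretizing a tomographic problem leads to a linear system

$$Ax=f,\qquad A\in\mathbb C^{n,k},\tag{1}$$

with one equation for each ray and one unknown for each pixel. Let $a_1^*,\dots,a_n^*$ be the rows of $A$, assumed nonzero, and fix $\omega\in(0,2)$. The ART step for the $j$th equation is

$$Q_j(x)=x+\omega\,\frac{f_j-a_j^*x}{a_j^*a_j}\,a_j .\tag{2}$$

In the parallel model of [3], which was motivated by Bru, Elsner, and Neumann [1], processor $j$ applies $Q_j$ to a vector in its local memory. On finishing, it averages the result with the vector in a shared memory and writes this average into both memories. Each update thus changes exactly two stored vectors and makes them equal. The proof of Theorem 2 rests on this feature.

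## 2. MAIN RESULTS

Throughout this section $P_1,\dots,P_n\in\mathbb C^{k,k}$ are paracontracting in a norm $\|\cdot\|$. Equivalently, $\|P_jx\|\le\|x\|$ for all $x$, with equality only if $P_jx=x$. With $N(\cdot)$ and $R(\cdot)$ denoting nullspace and range, put

$$M=\bigcap_{j=1}^nN(I-P_j),\qquad M^c=\sum_{j=1}^nR(I-P_j).$$

When these subspaces are complementary, $P_{M,M^c}$ denotes the projection onto $M$ along $M^c$.

The norm is *smooth* if each $y\neq0$ has exactly one *supporting functional*, that is, a linear $\varphi$ with $\varphi(y)=\|y\|$ and $|\varphi(x)|\le\|x\|$ for all $x$. A sequence $\{j_i\}_{i=1}^\infty$ in $\{1,\dots,n\}$ is *admissible* if it takes every value infinitely often. It is *regulated*, with cycle $T$, if any $T$ consecutive terms include every value.

We begin with the sequential iteration.

**THEOREM 1.** *Let $\{j_i\}_{i=1}^\infty$ be any sequence in $\{1,\dots,n\}$, let $x_0\in\mathbb C^k$, and put $x_i=P_{j_i}x_{i-1}$.*

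(a) *The sequence $\{x_i\}$ converges to a vector $y$, and $P_jy=y$ for every $j$ which occurs infinitely often in $\{j_i\}$.*

(b) *If $\{j_i\}$ is admissible and the norm is smooth, then $\mathbb C^k=M\oplus M^c$ and $y=P_{M,M^c}x_0$.*

Part (b) uses one lemma.

**LEMMA 1.** *If the norm is smooth, then $M\cap M^c=\{0\}$.*

*Proof.* Let $0\ne y\in M$, and let $\varphi$ be its supporting functional. Since $P_jy=y$ and $\|P_jx\|\le\|x\|$, the functional $\varphi\circ P_j$ also supports at $y$. Hence $\varphi\circ P_j=\varphi$ for every $j$. Thus $\varphi$ vanishes on $M^c$, whereas $\varphi(y)\ne0$. ∎

*Proof of Theorem 1.* (a) The norms $\|x_i\|$ are nonincreasing. So $\{x_i\}$ has an accumulation point $y$, and $\|x_i\|\ge\|y\|$ for all $i$. If $P_jy\ne y$, then $\|P_jy\|<\|y\|$. By continuity there is an open ball $U$, centered at $y$, such that

$$\|P_jx\|<\|y\|\quad\text{whenever }x\in U\text{ and }P_jy\ne y .$$

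Suppose that $x_{i-1}\in U$. Since $\|P_{j_i}x_{i-1}\|=\|x_i\|\ge\|y\|$, we must have $P_{j_i}y=y$. Therefore

$$\|x_i-y\|=\|P_{j_i}(x_{i-1}-y)\|\le\|x_{i-1}-y\|,$$

and $x_i\in U$ as well. The sequence does enter $U$, and from then on every matrix applied fixes $y$ and the distance to $y$ is nonincreasing. As $y$ is an accumulation point, this distance tends to $0$.

(b) By (a), $y\in M$. Every increment $x_i-x_{i-1}=(P_{j_i}-I)x_{i-1}$ lies in $M^c$, so $x_0-y\in M^c$. Since $x_0$ is arbitrary, $M+M^c=\mathbb C^k$. The sum is direct by Lemma 1, and so $y=P_{M,M^c}x_0$. ∎

We turn to the asynchronous iteration. Fix $\alpha_1,\dots,\alpha_n\in(0,1)$, an admissible sequence $\{j_i\}$, and an integer $T$ such that $j_1,\dots,j_T$ include every index. Let $r_i$ be the least $r\ge1$ with $j_{i+r}=j_i$. Given $z\in\mathbb C^k$, define

$$x_s=\begin{cases}z,&s\le T,\\ \alpha_{j_i}x_{s-1}+(1-\alpha_{j_i})P_{j_i}x_i,&s=i+r_i>T.\end{cases}\tag{3}$$

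For $s>T$ there is exactly one $i$ with $i+r_i=s$, namely the last time before $s$ at which the index $j_s$ occurred. Theorem 2 of [3] is the case of the following theorem in which $\{j_i\}$ is regulated with cycle $T$.

**THEOREM 2.** *Let $P_1,\dots,P_n$ be paracontracting in a smooth, strictly convex norm, and let $\{j_i\}$ be admissible. Then the sequence* (3) *converges to $P_{M,M^c}z$.*

*Proof.* For $s\ge T$ define $u^{(s)}\in(\mathbb C^k)^{n+1}$ as follows. Its $0$th component is $x_s$. For $1\le j\le n$, its $j$th component is $x_i$, where $i\le s$ is the last time with $j_i=j$. Then (3) gives

$$u^{(s)}=B_{j_s}u^{(s-1)},\qquad s>T,$$

where $B_j$ is the linear map which replaces both $u_0$ and $u_j$ in $u=(u_0,\dots,u_n)$ by

$$v=\alpha_ju_0+(1-\alpha_j)P_ju_j$$

and leaves the other components unchanged. Since $\alpha_j<1$,

$$B_ju=u\iff u_0=u_j=P_ju_j.\tag{4}$$

Put $w_j=(1-\alpha_j)/\alpha_j$, so that $1+w_j=1/\alpha_j$, and introduce the norm

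$$|||u|||=\Bigl(\|u_0\|^2+\sum_{j=1}^nw_j\|u_j\|^2\Bigr)^{1/2}.$$

Convexity of $\|\cdot\|^2$ gives

$$(1+w_j)\|v\|^2\le\|u_0\|^2+w_j\|P_ju_j\|^2\le\|u_0\|^2+w_j\|u_j\|^2,\tag{5}$$

which says that $|||B_ju|||\le|||u|||$. The square of a strictly convex norm is a strictly convex function, so the first inequality in (5) is strict unless $u_0=P_ju_j$. The second is strict unless $P_ju_j=u_j$. By (4), each $B_j$ is therefore paracontracting in $|||\cdot|||$.

By Theorem 1(a), $u^{(s)}$ converges to a common fixed point of $B_1,\dots,B_n$. By (4) this point is $(y,\dots,y)$ with $y\in M$, and so $x_s\to y$.

Finally, each $P_j$ acts as the identity modulo $M^c$, so induction in (3) gives $x_s-z\in M^c$ for all $s$. Hence $y-z\in M^c$. Since $\mathbb C^k=M\oplus M^c$ by Theorem 1(b), $y=P_{M,M^c}z$. ∎

This completes the proof of both main theorems of [3]. With a little more work strict convexity can also be removed.

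**PROPOSITION 1.** *Let $P_1,\dots,P_n$ be paracontracting in an arbitrary norm, and let $\{j_i\}$ be admissible. Then the sequence* (3) *converges to some $y\in M$ with $y-z\in M^c$. If the norm is smooth, then $y=P_{M,M^c}z$.*

*Proof.* Keep $u^{(s)}$, $B_j$, and $w_j$ as above. Writing $\|\cdot\|_2$ for the Euclidean norm, put

$$\nu(u)=\|u_0\|+\sum_{j=1}^nw_j\|u_j\|,\qquad E(u)=\|u_0\|_2^2+\sum_{j=1}^nw_j\|u_j\|_2^2 .$$

By the triangle inequality,

$$\nu(B_ju)\le\nu(u)-w_j\bigl(\|u_j\|-\|P_ju_j\|\bigr)\le\nu(u).\tag{6}$$

So the accumulation points of $\{u^{(s)}\}$ form a nonempty compact set $\Omega$ on which the norm $\nu$ is constant. Let $\eta$ minimize $E$ on $\Omega$.

If $B_j\eta\in\Omega$, then $B_j\eta=\eta$. Indeed, (6) forces $P_j\eta_j=\eta_j$. Then (5), applied to the Euclidean norm with $I$ in place of $P_j$, gives $E(B_j\eta)<E(\eta)$ unless $\eta_0=\eta_j$. Minimality of $E(\eta)$ and (4) prove the assertion.

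By continuity there is therefore an open $\nu$-ball $U$, centered at $\eta$, such that whenever $B_j\eta\ne\eta$, we have $u^{(s)}\in B_jU$ for only finitely many $s$. Thus, for all large $s$, the relation $u^{(s-1)}\in U$ implies $B_{j_s}\eta=\eta$, and hence $\nu(u^{(s)}-\eta)\le\nu(u^{(s-1)}-\eta)$. The sequence visits $U$ at arbitrarily late times, so it eventually stays there. As in Theorem 1(a), $u^{(s)}\to\eta$ and every $B_j$ fixes $\eta$. The last two paragraphs of the proof of Theorem 2 now give the stated properties of the limit. ∎

**REMARK.** Smoothness cannot be omitted from the description of the limit, as a variant of [7, Example 1] shows. The maps $P_1(a,b)=(a,0)$ and $P_2(a,b)=(a+b/2,0)$ are paracontracting in the $1$-norm on $\mathbb C^2$. Here $M=\mathbb C\times\{0\}$ and $M^c=\mathbb C^2$, so $P_{M,M^c}$ does not exist.

## 3. APPLICATION TO THE PARALLEL ART ALGORITHM

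Let $\alpha_j$, $\{j_i\}$, $T$, and $r_i$ be as in (3). The process described in Section 1 is

$$x_s=\begin{cases}z,&s\le T,\\ \alpha_{j_i}x_{s-1}+(1-\alpha_{j_i})Q_{j_i}(x_i),&s=i+r_i>T.\end{cases}\tag{7}$$

Theorem 2 yields the convergence result of [3, Theorem 3] with no bound on the running times of the processors.

**THEOREM 3.** *Suppose that $A$ has no zero row, that $0<\omega<2$, and that* (1) *is consistent, with solution $\hat x$ of least Euclidean norm. If $\{j_i\}$ is admissible, then the sequence* (7) *converges to $\hat x+z_M$, where $z_M$ is the orthogonal projection of $z$ onto $N(A)$.*

*Proof.* Put $P_j=I-\omega a_ja_j^*/(a_j^*a_j)$. The identity

$$\|P_jx\|_2^2=\|x\|_2^2-\omega(2-\omega)\frac{|a_j^*x|^2}{a_j^*a_j}$$

shows that $P_j$ is paracontracting in the Euclidean norm, which is smooth and strictly convex. Here $M=N(A)$ and $M^c=\operatorname{span}\{a_1,\dots,a_n\}=M^\perp$. Since $f_j=a_j^*\hat x$, formula (2) gives $Q_j(x)-\hat x=P_j(x-\hat x)$. Thus $x_s-\hat x$ satisfies (3) with initial vector $z-\hat x$. By Theorem 2 it converges to $P_{M,M^\perp}(z-\hat x)$, which equals $z_M$ because $\hat x\in M^\perp$. ∎
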